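# A Worst-Case Limit on Sparsity Priors for Independent Vector Analysis with Normalized Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PALM-IVA-G formulation of Gaussian independent vector analysis optimizes over the source precision matrices, which allows priors to be placed on them. We determine, up to constant factors, how strong an entrywise sparsity prior can be before it defeats separation in the worst case. With $K$ datasets, we take precision matrices with unit diagonal and eigenvalues at most $\beta\in[2,K]$, and an $\ell_1$-type penalty of weight $\lambda$. Suppose that $\lambda$ lies between a constant multiple of $\beta^{-3/2}K^{-1/2}$ and a small constant, and that the eigenvalue floor is small enough. We then construct an identifiable two-source model on which every global minimizer returns nearly equal mixtures of the sources in 98% of the datasets, even with the exact covariance. Conversely, below another constant multiple of $\beta^{-3/2}K^{-1/2}$, the exact-covariance cost of every model has a separating global minimizer. The threshold thus has order $K^{-2}$ without an eigenvalue ceiling, and $K^{-1/2}$ with a constant one.

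**Index Terms:** IVA, Blind Source Separation, Penalized Likelihood, Graphical Lasso, Lower Bounds

## I. Introduction

Joint blind source separation (JBSS) seeks the latent sources of several related datasets at once. Independent vector analysis (IVA) does so by grouping corresponding sources into mutually independent *source component vectors* (SCVs) [2]. Its Gaussian version, IVA-G, uses only second order statistics [3], and its identifiability conditions are known [4].

Cosserat, Gabrielson, Chouzenoux, Pesquet and Adali [1] write the IVA-G cost as a function of both the demixing matrices and the SCV precision matrices. They show that a proximal alternating scheme, PALM-IVA-G, converges to a critical point. One stated motivation for this formulation is that it accepts priors, and they propose further regularization terms as future work. Their result concerns the iterates, and leaves open whether a cost with such a prior still has its minimum at the sources.

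The standard prior on a precision matrix is sparsity [5], which has already been used within IVA [6]. With the unit diagonal chosen in [1], the $\ell_1$ penalty becomes the partial correlation graphical lasso [7]. For a single random vector, Bogdan *et al.* [8] show that this estimator can have two global minimizers, and that it is unique for a small, data-dependent weight. No demixing is involved there. On the separation side, Weiss *et al.* [9] show that the Gaussian likelihood equations have an asymptotically separating solution even when the presumed covariances are wrong. One might therefore expect a prior to bias the precision matrices while leaving a separating point optimal. We show that this is false and find the order of the weight at which it first fails. We know of no earlier result of either kind.

Our contributions are as follows. First, we construct identifiable two-source models on which all global minimizers mix the sources almost evenly. The construction covers weights from order $\beta^{-3/2}K^{-1/2}$ up to a small constant, for unit-diagonal precision matrices with eigenvalue ceiling $\beta$ and a small enough floor. Neither more samples at the same weight nor an exact global solver removes this failure. Second, we prove that this order is optimal: below it, and with the exact covariance, some global minimizer separates, whatever the model and the number of sources.

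Section II states the problem. Section III presents the properties of the cost and the construction. Section IV gives the threshold, and Section V concludes. Technical proofs are in the appendices.

## II. The Penalized IVA-G Problem

### A. Notation

We write $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its scalar product, $\|\cdot\|_{\rm S}$ for the spectral norm and $x_+=\max(x,0)$. Matrices of size $KN$ are split into $N\times N$ blocks indexed by pairs of datasets. For a tensor $\mathcal C=(C_1,\dots,C_N)$ of $K\times K$ matrices, $[\mathcal C]$ is the matrix whose $(k,l)$ block is $\operatorname{Diag}(c_{1,k,l},\dots,c_{N,k,l})$.

For positive definite (PD) matrices $\Omega,S$ of size $p$, we set
$$\ell(\Omega;S)=\tfrac12\big(\operatorname{tr}(\Omega S)-\log\det\Omega-p\big),$$
$$\mathrm{KL}(\Omega;S)=\ell(\Omega;S)-\tfrac12\log\det S=\tfrac12\sum_i(x_i-1-\log x_i)\ge0,\tag{1}$$
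where the $x_i$ are the eigenvalues of $S^{1/2}\Omega S^{1/2}$.

### B. IVA-G model

The $K\ge2$ datasets are $\mathbf x^{[k]}=A^{[k]}\mathbf s^{[k]}\in\mathbb R^N$, with $A^{[k]}$ non-singular. The SCVs $\mathbf s_n=(\mathrm s_n^{[1]},\dots,\mathrm s_n^{[K]})$ are independent, centered and Gaussian. Their covariances $\Sigma_n$ are PD with unit diagonal. We denote by $\Sigma$ and $R$ the covariances of the stacked sources and of the stacked observations.

The demixing matrices are $\mathcal W=(W^{[k]})_k$, and $G^{[k]}=W^{[k]}A^{[k]}$. As in [1], $W_n\in\mathbb R^{K\times KN}$ is the block diagonal matrix formed by the $n$-th rows of the $W^{[k]}$.

### C. Penalized cost function

We add an entrywise prior to the likelihood of [1]:
$$J_\lambda(\mathcal W,\mathcal C)=\sum_{n=1}^N\Big(\tfrac12\operatorname{tr}(C_nW_nRW_n^\top)-\tfrac12\log\det C_n+\lambda P(C_n)\Big)-\sum_{k=1}^K\log|\det W^{[k]}|,\tag{2}$$
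where $\lambda\ge0$ and $P(C)=\sum_{k<l}\varphi(|c_{k,l}|)$.

**Assumption 1.** The function $\varphi:[0,1]\to[0,+\infty)$ is $C^2$, with $\varphi(0)=0$, $\varphi'(0)=1$ and $|\varphi''|\le\tau$.

This assumption holds throughout. It covers the $\ell_1$ penalty ($\tau=0$), and the elastic net and log-sum penalties with fixed shape parameters.

A point $(\mathcal W,\mathcal C)$ is *admissible* if each $W^{[k]}$ is non-singular and each $C_n$ is PD with unit diagonal. It is *feasible* if, in addition,
$$(\forall n)\quad\epsilon I\preceq C_n\preceq\beta I,\tag{3}$$
where $\epsilon\in[0,1]$ and $\beta\in[2,K]$. Unless stated otherwise, a *minimizer* is a global minimizer over the feasible points. The floor $\epsilon$ is that of [1]. The ceiling is optional, since $\beta=K$ imposes nothing.

**Remark 1.** In [1], the unit diagonal is promoted by a quadratic term. If $\epsilon=0$ and the prior acts on the partial correlations, rescaling shows that this gives the same minimizers as ours. We do not treat a prior on unnormalized entries combined with that quadratic term.

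Let $G$ be block diagonal with blocks $G^{[k]}$, and let $\Omega=G^\top[\mathcal C]G$. Up to a constant,
$$J_\lambda=\mathrm{KL}(\Omega;\Sigma)+\lambda\sum_nP(C_n),\qquad\text{and}\qquad\Omega_{kk}=G^{[k]\top}G^{[k]}.\tag{4}$$
We may thus take $A^{[k]}=I$ in all proofs. Formula (4) also holds for an arbitrary PD matrix $R$, with $\Sigma=R$. By (1), the sublevel sets of $J_\lambda$ are compact subsets of the admissible set, locally uniformly in $R$. Hence minimizers exist, and any open set that contains all of them still does after a small change of $R$.

### D. Ambiguities and separation

A point is *separating* if the $G^{[k]}$ are scaled permutation matrices with a common permutation. A model is *identifiable* if every admissible point that minimizes $J_0$ is separating.

At the other extreme, let $N=2$. A point *scrambles* dataset $k$ if
$$(\forall n,m\in\{1,2\})\quad 0.45<\frac{(g^{[k]}_{n,m})^2}{(g^{[k]}_{n,1})^2+(g^{[k]}_{n,2})^2}<0.55 .$$
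Both outputs then have a signal-to-interference ratio below 1 dB, however they are ordered or scaled.

A tensor $\mathcal M$ of symmetric matrices is *distinguishing* if the pairs $k\ne l$ for which $|m_{1,k,l}|,\dots,|m_{N,k,l}|$ are pairwise distinct form a connected graph on $\{1,\dots,K\}$. We use the following standard fact (see [4] for general conditions).

**Lemma 1.** Let $\mathcal M$ be distinguishing. If the $U^{[k]}$ are orthogonal and every $U^{[k]}[\mathcal M]_{kl}U^{[l]\top}$ is diagonal, then the $U^{[k]}$ are signed permutation matrices with a common permutation.

*Proof.* For an edge $(k,l)$, both $U^{[k]}$ and $U^{[l]}$ conjugate $[\mathcal M]_{kl}^2$, whose eigenvalues are distinct, to the same diagonal matrix. Connectedness concludes the proof. ∎

In particular, the model is identifiable when $(\Sigma_n)_n$ is distinguishing. Indeed, minimizing $J_0$ forces $G\Sigma G^\top=[\mathcal C]^{-1}$, whose blocks are diagonal, and Lemma 1 applies once the rows of $G$ are normalized. Such models are dense.

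## III. Properties of the Cost and Proposed Construction

### A. A convex extension for small weights

For a PD matrix $\Omega$ of size $KN$, let $B(\Omega)$ be its block diagonal part and $\overline\Omega=B(\Omega)^{-1/2}\Omega B(\Omega)^{-1/2}$. With $\sigma_i$ denoting singular values, define
$$\Psi(\Omega)=\sum_{k<l}\sum_{i=1}^N\varphi\big(\sigma_i(\overline\Omega_{kl})\big),\qquad\mathcal K=\{\Omega\succ0:\epsilon B(\Omega)\preceq\Omega\preceq\beta B(\Omega)\}.$$
The set $\mathcal K$ is convex. A block diagonal congruence of $\Omega$ conjugates $\overline\Omega$ by a block diagonal orthogonal matrix, so it preserves $\Psi$ and $\mathcal K$. For an admissible point, it follows that $\Psi(\Omega)=\sum_nP(C_n)$, and that (3) is equivalent to $\Omega\in\mathcal K$.

**Lemma 2.** If $4(1+2\tau)\lambda\beta^{3/2}K^{1/2}<1$, then $F=\mathrm{KL}(\cdot\,;\Sigma)+\lambda\Psi$ is strictly convex on $\mathcal K$, for every $N$.

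*Proof.* See Appendix A. ∎

The idea of using a spectral ceiling to let the log-determinant absorb a non-convex penalty appears in [10].

### B. The two-star model

Let $0<\eta\le1/25$, let $\mu\in[\eta^{-6},2\eta^{-6}]$, and let $M\ge4\mu$ be an integer. We take $N=2$, $K=2M+2$ and $\lambda=\mu/\sqrt M$. The datasets consist of two *hubs* $a,b$ and two sets $L_a,L_b$ of $M$ *leaves* each.

In SCV $m\in\{1,2\}$, the two hub sources have unit variance and correlation $\eta$. For $j\in\{a,b\}$ and $l\in L_j$,
$$\mathrm s_m^{[l]}=\frac{\rho_{j,m}}{\sqrt M}\,\mathrm s_m^{[j]}+\sqrt{1-\frac{\rho_{j,m}^2}{M}}\;\xi_{m,l},\tag{5}$$
where the $\xi_{m,l}$ are independent standard Gaussian noises. The positive loadings are given by
$$\rho_{a,1}^2=\rho_{b,2}^2=2\mu-\log2-\tfrac54\eta^2,\qquad\rho_{a,2}^2=\rho_{b,1}^2=2\mu-\log2-\tfrac74\eta^2.\tag{6}$$

The loadings are tuned so that fitting all the edges of a star costs almost the same as dropping them all. The link between the hubs encourages each output to make the same choice in both stars. However, star $a$ is slightly stronger in SCV 1, and star $b$ in SCV 2.

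An output that mixes the sources evenly can tilt towards source 1 in star $a$ and towards source 2 in star $b$. It gains at first order in the tilt and loses only at second order. This is analogous to the spin-flop effect in antiferromagnets.

Call an admissible point a *witness* if every admissible point of no greater cost scrambles at least 99% of the datasets.

**Lemma 3.** There exist $\lambda_0,c_1,\epsilon_1>0$, depending only on $\tau$, with the following property. For every $\lambda\in(0,\lambda_0]$, some two-star model with at most $c_1\lambda^{-2}$ datasets has a witness in which each $G^{[k]}$ has orthogonal rows and $\epsilon_1I\preceq C_n\prec2I$. The condition numbers of $\Sigma_1,\Sigma_2$ are at most $c_1$.

*Proof.* See Appendix B. ∎

### C. Replication of the datasets

The next lemma divides the weight by $r^2$, at the price of a factor $r$ in both the number of datasets and the ceiling.

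**Lemma 4.** Let $r\ge2$ be an integer. Suppose that a two-source model with $K'$ datasets has a witness for the weight $\lambda r^2$, with orthogonal rows and $C_n\prec2I$. Then some two-source model with $rK'$ datasets has a witness for the weight $\lambda$, with $C_n\prec2rI$.

*Proof.* See Appendix C. ∎

## IV. Threshold Result

**Theorem 1 (Failure of separation).** Under Assumption 1, there exist $\Gamma,\lambda_0>0$, depending only on $\tau$, such that the following holds. Let $\beta\in[2,K]$ and
$$\Gamma\beta^{-3/2}K^{-1/2}\le\lambda\le\lambda_0 .$$
There is $\epsilon_0>0$ such that, for each $\epsilon\in[0,\epsilon_0]$, some identifiable model with $N=2$ and $K$ datasets satisfies:

1. Every minimizer of $J_\lambda$ scrambles at least 98% of the datasets.
2. The same holds when $R$ is replaced by any sufficiently close PD matrix. Almost surely, it thus holds for the empirical covariance at all large sample sizes.

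If moreover $\lambda\ge\Gamma K^{-1/2}$, then $1/\epsilon_0$ and the condition numbers of $\Sigma_1,\Sigma_2$ can be bounded in terms of $\tau$ alone.

*Proof.* Take $\lambda_0$ from Lemma 3 and set $r=\lfloor\min(\beta/2,\sqrt{\lambda_0/\lambda})\rfloor\ge1$. Apply Lemma 3 with the weight $\lambda r^2$, then Lemma 4 if $r\ge2$. This gives a model with a witness for $\lambda$ such that $C_n\prec\beta I$. Its number of datasets satisfies
$$K''\le c_1\lambda^{-2}r^{-3}\le c_1\max\big(64\lambda^{-2}\beta^{-3},\,8\lambda_0^{-3/2}\lambda^{-1/2}\big).$$
We have $\lambda^{-2}\beta^{-3}\le K/\Gamma^2$. Since $\beta\le K$, we also have $\lambda^{-1/2}\le K/\sqrt\Gamma$. Thus $K''\le K/100$ for $\Gamma$ large enough. Let $\epsilon_0$ be the least eigenvalue of the matrices $C_n$ of the witness, which is then feasible for $\epsilon\le\epsilon_0$. When $\lambda\ge\Gamma K^{-1/2}$, we take $r=1$ instead. Then $K''\le c_1K/\Gamma^2\le K/100$, and Lemma 3 gives the uniform bounds.

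Take $\lfloor K/K''\rfloor$ independent copies of this model, and complete them to $K$ datasets with independent white ones. Consider setting to zero the entries of $C_n$ between different parts. This preserves feasibility and the trace term, and does not increase $P$. By Fischer's inequality, it strictly increases $\det C_n$ unless those entries already vanish.

A minimizer therefore restricts to a minimizer on each copy, where its cost is at most that of the witness. It scrambles a fraction at least $0.99^2>0.98$ of the datasets.

Scrambling is an open condition. By Section II-C, the conclusion holds on an open neighborhood of this covariance. By Section II-D, that neighborhood contains identifiable models arbitrarily close to the one constructed. ∎

**Theorem 2 (Preservation of separation).** Under Assumption 1, let $\epsilon\in[0,1]$, $\beta\in[2,K]$ and
$$\lambda<\frac{\beta^{-3/2}K^{-1/2}}{4(1+2\tau)}.$$
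For every $N$ and every model, the cost (2), with the exact covariance $R$, has a separating minimizer $(\mathcal W^*,\mathcal C^*)$. If $\mathcal C^*$ is distinguishing, then all minimizers are separating.

*Proof.* By (1) and Lemma 2, $F$ has a unique minimizer $\Omega^*$ on $\mathcal K$. Changing the sign of one SCV preserves $F$ and $\mathcal K$, and hence fixes $\Omega^*$. All blocks of $\Omega^*$ are therefore diagonal.

Thus $\Omega^*=D[\mathcal C^*]D$, where $D=B(\Omega^*)^{1/2}$ is diagonal and $\mathcal C^*$ has unit diagonals and satisfies (3). By (4), $G=D$ and $\mathcal C^*$ form a minimizer. Any other minimizer satisfies $G^\top[\mathcal C]G=\Omega^*$. Then $U=GD^{-1}$ has orthogonal blocks and $U[\mathcal C^*]U^\top=[\mathcal C]$, so Lemma 1 applies. ∎

For $\epsilon=0$, let $\lambda^*(K,\beta)$ be the infimum of the weights for which some model has no separating minimizer. For all $K\ge(\Gamma/\lambda_0)^2$ and all $\beta\in[2,K]$, the two theorems give
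$$\boxed{\;\frac1{4(1+2\tau)}\le\beta^{3/2}K^{1/2}\,\lambda^*(K,\beta)\le\Gamma.\;}$$

**Remark 2.** Without a ceiling, as in [1], the threshold has order $K^{-2}$. Restricting to well-conditioned sources cannot raise it beyond order $K^{-1/2}$. With $V$ samples, graphical lasso weights are customarily of order $\sqrt{\log K/V}$. Such a weight is below the threshold only if $V\gtrsim\beta^3K\log K$, or $V\gtrsim K^4\log K$ without a ceiling. This compares weights and is not a finite-sample bound.

**Remark 3.** Our constants are far from optimal, and the two SCV covariances in (6) are close to each other. Theorem 1 makes no claim about the values $K\le20$ tested in [1], or about typical models.

## V. Conclusion

We studied how far the formulation of [1] can be extended by sparsity priors on unit-diagonal precision matrices. In the worst case, a separating minimizer is guaranteed up to weights of order $\beta^{-3/2}K^{-1/2}$, and not beyond. The failure belongs to the cost itself, so strengthening convergence to a critical point into convergence to a global minimizer would not prevent it. A constant eigenvalue ceiling, which is a convex constraint, raises the threshold by a factor of order $K^{3/2}$.

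The best constants, weights above $\lambda_0$, and the threshold for random models remain open.

## Appendix A: Proof of Lemma 2

Fix $\Omega\in\mathcal K$ and a symmetric $\Delta\ne0$. We show that $F(\Omega+t\Delta)\ge F(\Omega)+c't+ct^2$ for small $|t|$, with $c>0$. Then, on any segment of $\mathcal K$, $F$ minus its chord has no interior maximum, which gives strict convexity.

By block diagonal congruence, assume that $B(\Omega)=I$. Let $Y=B(\Delta)$, $X=\Omega^{-1/2}\Delta\Omega^{-1/2}$ and $\nu=\|X\|$. The $k$-th block column $V_k$ of $\Omega^{1/2}$ has orthonormal columns, and $Y_{kk}=V_k^\top XV_k$. Using $\Omega\preceq\beta I$, we get
$$\|\Delta\|\le\beta\nu,\qquad\|Y\|^2\le\|X\Omega^{1/2}\|^2\le\beta\nu^2,\qquad\|Y\Omega\|^2\le\beta\operatorname{tr}(Y\Omega Y)=\beta\|Y\|^2\le\beta^2\nu^2.\tag{7}$$
Expanding $(I+tY)^{-1/2}$ gives $\overline{\Omega+t\Delta}-\Omega=t\Delta_1+t^2\Delta_2+O(t^3)$, where
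$$\Delta_1=\Delta-\tfrac12(Y\Omega+\Omega Y),\qquad\Delta_2=\tfrac38(Y^2\Omega+\Omega Y^2)+\tfrac14Y\Omega Y-\tfrac12(Y\Delta+\Delta Y).$$

We use the following result of Lewis [11]. If $\psi:\mathbb R\to\mathbb R$ is even and convex, then $\sum_i\psi(\sigma_i(\cdot))$ is convex. At a matrix with singular value decomposition $U\operatorname{Diag}(\sigma)V^\top$, it has the subgradient $U\operatorname{Diag}(v)V^\top$ whenever $v_i\in\partial\psi(\sigma_i)$ for all $i$.

Apply this to each off-diagonal block, with an even convex extension of $\varphi(|x|)+\tau x^2/2$. We obtain a symmetric $Z$, with zero diagonal blocks and $\|Z_{kl}\|_{\rm S}\le\max|\varphi'|\le1+\tau$, such that
$$\Psi(\Omega+t\Delta)\ge\Psi(\Omega)+\tfrac12\langle Z,t\Delta_1+t^2\Delta_2\rangle-\tfrac\tau4t^2\|\Delta_1\|^2+O(t^3).$$
Since $Y$ is block diagonal, $\|YZ\|\le(1+\tau)\sqrt K\|Y\|$. By (7), $\|\Delta_1\|\le2\beta\nu$ and
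$$|\langle Z,\Delta_2\rangle|=\big|\langle YZ,\tfrac34Y\Omega+\tfrac14\Omega Y-\Delta\rangle\big|\le2(1+\tau)\beta^{3/2}K^{1/2}\nu^2 .$$
The coefficient of $t^2$ in the KL term is $\nu^2/4$. As $\beta^2\le\beta^{3/2}K^{1/2}$, the coefficient of $t^2$ in the resulting lower bound on $F$ is at least
$$\big(\tfrac14-\lambda(1+2\tau)\beta^{3/2}K^{1/2}\big)\nu^2>0.\qquad∎$$

## Appendix B: Proof of Lemma 3

In this appendix, $O(\cdot)$ hides absolute constants, and $O_\eta(\cdot)$ hides constants depending on $\eta$ and $\tau$. We take $M$ large in terms of $\eta$ and $\tau$, and set $q=\sqrt{2\mu}\ge\eta^{-3}$.

### a) Reduction to one output

Write the $n$-th row of $G^{[k]}$ as $d_{n,k}e_{n,k}^\top$, with $d_{n,k}>0$ and $\|e_{n,k}\|=1$. Let $E^{[k]}$ have rows $e_{n,k}^\top$, and let $D_n=\operatorname{Diag}((d_{n,k})_k)$. Let $S_n$ be the covariance of $(e_{n,k}^\top\mathbf s^{[k]})_k$. For $\Theta=DCD$, put $f(\Theta;S)=\ell(\Theta;S)+\lambda P(C)$. With $\Theta_n=D_nC_nD_n$,
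$$J_\lambda=K+f(\Theta_1;S_1)+f(\Theta_2;S_2)-\sum_k\log|\det E^{[k]}|.\tag{8}$$

We now drop the index $n$. Let $\Lambda_j=\operatorname{Diag}(\rho_{j,1},\rho_{j,2})$ and $e_j=(\cos\theta_j,\sin\theta_j)$. By (6), $\rho_j=\|\Lambda_je_j\|$ satisfies $\rho_j^2=2\mu-\kappa_j$, where
$$\kappa_j=\log2+2\eta^2h_j\in(0,1),\qquad h_a=\tfrac34-\tfrac18\cos2\theta_a,\qquad h_b=\tfrac34+\tfrac18\cos2\theta_b.$$
The matrix $S$ has unit diagonal, and $S_{ab}=\eta\langle e_a,e_b\rangle$. For $l\in L_j$, the other hub $j'$, and any other leaf $l'$,
$$S_{jl}=\frac{\langle e_l,\Lambda_je_j\rangle}{\sqrt M},\qquad|S_{jl}|\le\frac q{\sqrt M},\qquad|S_{j'l}|\le\frac{\eta q}{\sqrt M},\qquad|S_{ll'}|\le\frac{2\mu}M.\tag{9}$$
Hence $\|S-I\|=O_\eta(1)$. The triangular map (5) and its inverse have spectral norm $O_\eta(1)$, and therefore so do $\Sigma_m$ and $\Sigma_m^{-1}$. As $S$ is a compression of $\Sigma$, we also have $\|S^{-1}\|_{\rm S}=O_\eta(1)$.

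Let $\omega_j$ be the mean, over $l\in L_j$, of the squared sine of the angle between $e_l$ and $\Lambda_je_j$. For $p=(p_a,p_b)\in\{1,2\}^2$, define
$$H(p)=-\tfrac12p_ap_b\langle e_a,e_b\rangle^2+\sum_j(p_j-1)h_j,\qquad T_0=\begin{pmatrix}1/p_a&S_{ab}\\S_{ab}&1/p_b\end{pmatrix}.$$
The value $p_j=2$ corresponds to fitting star $j$, and $p_j=1$ to dropping it.

**Lemma 5.**

1. For all unit vectors $(e_k)_k$, there exists $p$ such that
$$\min_\Theta f(\Theta;S)\ge\eta^2H(p)+\sum_j(p_j-1)\omega_j-O(\eta^3).$$
2. Suppose that $p=(1,1)$, or that $p=(2,2)$ and $e_l=\Lambda_je_j/\rho_j$ for all $j$ and $l\in L_j$. Then some $\Theta=DCD$ satisfies $f(\Theta;S)\le\eta^2H(p)+O(\eta^3)$, with $C\prec2I$ and $\|C^{-1}\|_{\rm S}=O_\eta(1)$.

Both parts use the following matrices. Given vectors $v_l\in\mathbb R^2$, let $T$ be the covariance of $(\mathbf z,(v_l^\top\mathbf z+\xi_l)_l)$. Here $\mathbf z$ has covariance $T_0$, and the $\xi_l$ are independent standard noises. Then $\det T=\det T_0$, the hub–leaf entries of $T$ are $T_0v_l$, and $T_{ll'}=\delta_{ll'}+v_l^\top T_0v_{l'}$.

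### b) Proof of Lemma 5, part 1

*Removing the leaf scales.* Let $\Theta=DCD$ minimize $f$. Since $f(I;S)=0$,
$$\mathrm{KL}(\Theta;S)\le-\tfrac12\log\det S=\mathrm{KL}(I;S)=O_\eta(1).$$
By (1), the $x_i$ lie in a fixed compact subset of $(0,+\infty)$, and $\sum_i(x_i-1)^2=O_\eta(1)$. It follows that $\|\Theta-I\|$ and $\|\Theta^{-1}\|_{\rm S}$ are $O_\eta(1)$, and so are $\|D-I\|$ and $\|C-I\|$.

Replace $\varphi(x)$ by $x$, which changes $f$ by at most $\lambda\tau\|C-I\|^2$. Then replace $d_l$ by $1$ at every leaf. The terms $d_l^2/2-\log d_l$ do not increase. By (9), the off-diagonal part of $DSD$ moves by $O_\eta(M^{-1/2})$ in Frobenius norm. For large $M$, the new value $\tilde f$ thus satisfies
$$\tilde f\le\min f+\eta^3\le1 .$$

*A dual bound.* We argue as in the dual of the graphical lasso [12], [8]. Suppose that
$$(\forall k\ne l)\quad d_kd_l|T_{kl}-S_{kl}|\le\lambda.\tag{10}$$
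The penalty then absorbs the off-diagonal part of $\frac12\operatorname{tr}(\Theta(S-T))$. Since $\ell(\Theta;T)\ge\frac12\log\det T$, we obtain
$$\tilde f\ge\tfrac12\log\det T_0+\tfrac12\sum_jd_j^2(1-1/p_j)-\tfrac12\sum_lv_l^\top T_0v_l.\tag{11}$$
We apply this twice, each time with $v_l^\top T_0v_l\le5\mu/M$. Then (10) holds between leaves, because $7\mu/M\le\lambda$ for $M\ge49$. It holds between the hubs because $T_{ab}=S_{ab}$.

First take $p=(2,2)$ and $T_0v_l=(S_{al},S_{bl})^\top$. The hub–leaf entries of $T$ and $S$ agree, and
$$v_l^\top T_0v_l\le\frac{2\mu(1+\eta^2)}{(1/2-\eta)M}\le\frac{5\mu}M .$$
Inequality (11) gives $1\ge-1+\frac14(d_a^2+d_b^2)-5\mu$. Hence $d_a,d_b\le5\sqrt\mu$.

Next take $p_j=1$ if $d_j\le q/2$, and $p_j=2$ otherwise. For $l\in L_j$, let
$$y_l=\operatorname{sign}(S_{jl})\,(|S_{jl}|-\lambda/d_j)_+,$$
which vanishes when $p_j=1$. Let $v_l$ have entry $p_jy_l$ at hub $j$ and $0$ at hub $j'$. Then $v_l^\top T_0v_l=p_jy_l^2\le4\mu/M$. Also $T_{jl}=y_l$, which satisfies (10). For the other hub, $T_{j'l}=p_jS_{ab}y_l$, so
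$$d_{j'}|T_{j'l}-S_{j'l}|\le5\sqrt\mu\cdot\frac{3\eta q}{\sqrt M}=15\sqrt2\,\eta\lambda\le\lambda .$$
Thus (11) becomes
$$\tilde f\ge\tfrac12\log(1-p_ap_bS_{ab}^2)+\sum_{j:\,p_j=2}\Big(\tfrac14d_j^2-\sum_{l\in L_j}y_l^2-\tfrac12\log2\Big).\tag{12}$$

*The cost of a fitted star.* Fix $j$ with $p_j=2$ and omit this index, so that $d>q/2$. We claim that
$$\tfrac14d^2-(\rho-\mu/d)_+^2\ge\kappa/2-2/q.\tag{13}$$
This is clear if $\rho\le\mu/d$. Otherwise the left side equals $x(d-x)$, where
$$x=\frac d2+\frac\mu d-\rho=\frac{(d-q)^2}{2d}+\frac\kappa{q+\rho},\qquad d-x\ge\frac d2 .$$
If $|d-q|\ge2$, then $x(d-x)\ge(d-q)^2/4\ge1$. If $|d-q|<2$, then $\kappa/(2q)\le x\le1$, so $x(d-x)\ge\kappa(q-3)/(2q)$. This proves (13).

For $c\in[0,1]$, we have $(c\rho-\mu/d)_+\le c(\rho-\mu/d)_+$. By (9), this gives $\sum_ly_l^2\le(1-\omega)(\rho-\mu/d)_+^2$. Therefore
$$\tfrac14d^2-\sum_ly_l^2\ge(1-\omega)(\kappa/2-2/q)+\tfrac14\omega d^2\ge\kappa/2-2/q+\omega .$$
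Insert this in (12), use $\kappa_j/2-\frac12\log2=\eta^2h_j$ and $1/q\le\eta^3$, and expand the logarithm. This proves part 1.

### c) Proof of Lemma 5, part 2

We take $\Theta=T^{-1}$. For $p=(1,1)$, choose $v_l=0$. Then $f=\frac12\log(1-S_{ab}^2)+O_\eta(\lambda)$, as required.

For $p=(2,2)$ and $l\in L_j$, let $v_l$ have entry $\rho_j/\sqrt M$ at hub $j$ and $0$ at the other hub. The leaf block of $\Theta$ is $I$, and its hub block is $T_0^{-1}+\operatorname{Diag}(\rho_a^2,\rho_b^2)$. Moreover, $\Theta_{jl}=-\rho_j/\sqrt M=-S_{jl}$ and $\Theta_{j'l}=0$.

Let $w\in[2,3]$ be the common diagonal entry of $T_0^{-1}$. The hub block of $S$ is $T_0+I/2$, so
$$\ell(\Theta;S)=\tfrac12\log\det T_0+\tfrac w2-\tfrac12(\rho_a^2+\rho_b^2),$$
$$\lambda P(C)=\sum_j\frac{\mu\rho_j}{\sqrt{w+\rho_j^2}}+O_\eta(\lambda)=2\mu-\tfrac w2+O(1/\mu)+O_\eta(\lambda).$$
For large $M$, their sum is $\frac12\log(1-4S_{ab}^2)+\eta^2(h_a+h_b)+O(\eta^3)$, as required.

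In both cases $\|T\|_{\rm S}$ and $\|D\|_{\rm S}$ are $O_\eta(1)$, which bounds $C^{-1}=DTD$. The off-diagonal support of $C$ is a forest, hence bipartite. A diagonal sign matrix therefore conjugates $C$ to $2I-C$, which gives $C\prec2I$. ∎

### d) The witness

For output 1, take $\theta_a=\pi/4-\phi/2$ and $\theta_b=\pi/4+\phi/2$, with $\sin\phi=1/20$. Take $e_l=\Lambda_je_j/\rho_j$ and $p=(2,2)$. For output 2, take the perpendicular unit vectors in every dataset and $p=(1,1)$. By (8) and part 2 of Lemma 5, this defines a point with orthogonal rows, the required spectral bounds, and
$$J_\lambda-K\le-\eta^2\big(1+\tfrac1{160}\big)+O(\eta^3).$$

Consider any admissible point of no greater cost, and apply part 1 to both of its outputs. With $n$ indexing the outputs,
$$\eta^2(H_1+H_2)+\sum_{n,j}(p_{n,j}-1)\omega_{n,j}+\sum_k\log\frac1{|\det E^{[k]}|}\le-\eta^2\big(1+\tfrac1{160}\big)+O(\eta^3).\tag{14}$$
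The $H_n$ are bounded and both sums have non-negative terms, so both sums are $O(\eta^2)$. In particular, $\langle e_{1,k},e_{2,k}\rangle=O(\eta)$ for every $k$.

The function $H$ is Lipschitz and even in each hub vector. We may thus evaluate $H_2$ at the perpendiculars of the hub vectors of output 1, and obtain
$$(H_1+\tfrac12)+(H_2+\tfrac12)\le-\tfrac1{160}+O(\eta).\tag{15}$$
Let $\theta_a,\theta_b$ be the hub angles of output 1, and put $u=\sin(\theta_a-\theta_b)$ and $v=\sin(\theta_a+\theta_b)$. Direct substitution gives:

| $(p_{n,a},p_{n,b})$ | $H_n+\frac12$ |
|---|---|
| $(1,1)$ | $u^2/2$ |
| $(2,2)$ | $2u^2+uv/4$ for $n=1$, and $2u^2-uv/4$ for $n=2$ |
| $(1,2)$ or $(2,1)$ | at least $1/8$ |

Every entry is at least $-1/128$. The left side of (15) is therefore non-negative unless one output has type $(2,2)$ and the other has type $(1,1)$. For small $\eta$, this must be the case. The left side is then at least
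$$\tfrac52u^2-\tfrac14|uv|=\tfrac52\Big(|u|-\frac{|v|}{20}\Big)^2-\frac{v^2}{160}.$$
Hence $1-v^2=O(\eta)$ and $|u|=1/20+O(\sqrt\eta)$. Consequently,
$$|\cos2\theta_j|\le\sqrt{1-v^2}+|u|\le\tfrac1{20}+O(\sqrt\eta).$$
The same final bound holds for output 2, by near orthogonality.

For the output of type $(2,2)$, (14) gives $\omega_a,\omega_b=O(\eta^2)$. By Markov's inequality, all but a fraction $O(\eta)$ of its leaf vectors lie within $O(\sqrt\eta)$ of $\pm\Lambda_je_j/\rho_j$, and hence of $\pm e_j$. The vectors of the other output are perpendicular to these up to $O(\eta)$. In all these datasets, the four power shares lie within $1/40+O(\sqrt\eta)$ of $1/2$.

Fix $\eta$ to be a small enough absolute constant. Our point is then a witness for all large $M$. Finally, given $\lambda\le\lambda_0$, set $M=\lceil\eta^{-12}\lambda^{-2}\rceil$ and $\mu=\lambda\sqrt M$. For $\lambda_0$ small enough, $M$ is as large as needed and $\mu\in[\eta^{-6},2\eta^{-6}]$. ∎

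## Appendix C: Proof of Lemma 4

Replace each dataset $k$ by $r$ datasets $(k,i)$. Let $\mathbf 1\in\mathbb R^r$ be the all-ones vector and $\Pi=I-\mathbf 1\mathbf 1^\top/r$. For $\delta>0$, define SCV covariances
$$\Sigma_m^\delta=\delta^2r^{-2}\,\Sigma_m\otimes\mathbf 1\mathbf 1^\top+I\otimes\Pi .$$
All sources have the same variance, so normalizing them does not affect scrambling.

### a) The candidate

Let the given witness have matrices $C_n^\circ,\Theta_n^\circ,\Omega^\circ$ and unit-row matrices $E^{[k]}$, as in (4) and (8). Use $E^{[k]}$ in every dataset $(k,i)$, together with
$$\Theta_n^\delta=\delta^{-2}\Theta_n^\circ\otimes\mathbf 1\mathbf 1^\top+I\otimes\Pi .$$
Since the $E^{[k]}$ are orthogonal, the matrix $\Omega$ of this candidate is $\delta^{-2}\Omega^\circ\otimes\mathbf 1\mathbf 1^\top+I\otimes\Pi$, up to the ordering of indices. Its KL term thus equals $\mathrm{KL}(\Omega^\circ;\Sigma)$.

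As $\delta\to0$, its unit-diagonal precision matrices tend to $C_n^\circ\otimes\mathbf 1\mathbf 1^\top\prec2rI$. Its cost (4) therefore tends to
$$\mathrm{KL}(\Omega^\circ;\Sigma)+\lambda r^2\sum_nP(C_n^\circ)+c_0,\qquad c_0=\lambda K'r(r-1)\varphi(1).\tag{16}$$

### b) The candidate is a witness for small $\delta$

Suppose otherwise. Along a sequence $\delta\to0$, there are then admissible points $(G_\delta,\mathcal C_\delta)$ of no greater cost that scramble fewer than 99% of the datasets.

Their KL terms are bounded. Along a subsequence, $(\Sigma^\delta)^{1/2}\Omega_\delta(\Sigma^\delta)^{1/2}$ thus tends to a PD matrix $X$. Let $U=I\otimes\mathbf 1/\sqrt r$. Since $\delta(\Sigma^\delta)^{-1/2}\to\sqrt r\,U\Sigma^{-1/2}U^\top$, we get
$$\delta^2\Omega_\delta\to\Omega\otimes\mathbf 1\mathbf 1^\top,\qquad\Omega=\Sigma^{-1/2}U^\top XU\Sigma^{-1/2}\succ0 .$$
Fischer's inequality and (1) give
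$$\mathrm{KL}(\Omega;\Sigma)=\mathrm{KL}(U^\top XU;I)\le\mathrm{KL}(X;I)=\lim\mathrm{KL}(\Omega_\delta;\Sigma^\delta).\tag{17}$$

By (4), along a further subsequence, $\delta G_\delta^{[k,i]}$ tends to a non-singular $\widehat G^{[k,i]}$ and $\mathcal C_\delta$ tends to some $\widehat{\mathcal C}$. For all indices,
$$\widehat G^{[k,i]\top}\,[\widehat{\mathcal C}]_{(k,i),(l,i')}\,\widehat G^{[l,i']}=\Omega_{kl}.\tag{18}$$
Taking $l=k$ gives $\widehat G^{[k,i]}=[\widehat{\mathcal C}]_{(k,i),(k,i')}\widehat G^{[k,i']}$. Exchanging $i$ and $i'$ shows that this diagonal block has diagonal entries $\pm1$. The $r$ replicas of a dataset therefore have the same limiting demixing matrix, up to row signs. By (18), the absolute values of the entries of $\widehat{\mathcal C}$ do not depend on $i,i'$.

Keep only the replicas with $i=1$. By (18), this gives an admissible point of the original model, with matrix $\Omega$. The penalties of our sequence tend to $c_0$ plus the penalty of this point for the weight $\lambda r^2$. By (16) and (17), this point costs no more than the original witness, so it scrambles at least 99% of the datasets.

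Scrambling is an open condition, invariant under row scaling. Hence $G_\delta$ eventually scrambles all replicas of those datasets, which is a contradiction. ∎
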